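\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Ein}{\mathcal{E}^{\mathrm{in}}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Multi-task Linear Regression without Localization:\\
A Short Proof of Adaptivity, Robustness and Safety}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider multi-task linear regression with outlier tasks and possibly singular designs.
\citet{kim2026} proved that a matrix-weighted estimator always attains the single-task prediction rate, and improves on it when the tasks are related and their designs are balanced.
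We give a short, self-contained proof of this theorem in full, with explicit constants.
The proof studies the weighted average of the inlier \emph{estimates} instead of the fitted center.
This average satisfies a linear equation, which bounds its error directly.
A one-line variance computation then shows that every inlier estimate makes the same predictions as the average.
No infimal convolution, whitening, local strong convexity or perturbation lemma is used.
The argument extends to generalized linear models, where it improves the heterogeneity term from $B^2\delta^2$ to $B\delta^2$.
\end{abstract}

\section{Introduction}

Multi-task learning shares data among estimation problems that may be related.
When some of the problems are outliers, a standard method is to pull all estimates toward a common center with an unsquared norm penalty \citep{duan2023}.
\citet{kim2026} measures this penalty in each task's own prediction seminorm, and obtains guarantees that need no lower bound on the eigenvalues of the designs.
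This paper gives a simpler proof of the main theorem of that work, its in-sample mean squared error (MSE) bound for the linear model.

\paragraph{Problem Setup.}
There are $m$ regression tasks in dimension $d$, with $n$ samples each.
All but an $\varepsilon$ fraction of the parameters lie in a ball of radius $\delta$; the corresponding tasks are the inliers.
Every task's second moment matrix is at most $B$ times the inlier average.
The estimator knows none of $\varepsilon$, $\delta$ and $B$.

\paragraph{Removing the Localization.}
The existing proof minimizes out the task parameters and studies the resulting objective for the center.
This creates a circularity.
Curvature is needed to locate the center, but curvature is guaranteed only where the center is already close to every inlier.
Most of that proof goes into resolving this by localization.

We never locate the center.
Translating all variables together leaves the penalty unchanged, so the weighted residuals of the tasks sum to zero.
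The weighted average of the inlier estimates therefore satisfies a \emph{linear} equation in which each outlier contributes a bounded term.
This holds wherever the center lies, so the circularity does not arise.

\subsection{Overview of Results}

\begin{theorem}[Informal; due to \citealp{kim2026}]
Up to logarithmic factors, the matrix-weighted estimator has the following properties.
\begin{enumerate}
\item \textbf{Safety:} every task has prediction MSE of order at most $d/n$.
\item \textbf{Adaptivity and Robustness:} every inlier has prediction MSE of order at most
$Bd/(mn)+\min(B\delta^2,d/n)+B^2\varepsilon^2d/n$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:linear} is the precise statement.
Its entire proof, including the concentration bound, is in Appendices~\ref{app:geometry} and~\ref{app:linear}, and relies on no cited result.
Theorem~\ref{thm:glm} is a separate extension to generalized linear models (GLMs).

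\subsection{Background}

The proof of \citet{kim2026} is the only earlier proof of the theorem that we know.
It adapts the infimal convolution analysis of \citet{duan2023}, who introduced the contamination model and the Euclidean version of the estimator.
For quadratic losses the infimal convolution is a Huber loss, as used by \citet[Section~2]{duan2023}, \citet{tian2026} and \citet{liu2026}.
That description makes the center explicit, but still leaves a nonlinear $M$-estimator to be located.

The closest technique to ours is the primal--dual witness method \citep{wainwright2009}.
\citet{li2026} use an argument of this kind for multi-task regression with a pairwise penalty.
They analyze a second estimator, constrained to agree on the shared tasks, and then verify that it solves the original problem.
Summing optimality conditions over a cluster, and certifying fusion by small gradients within it, are also familiar from convex clustering and the network lasso \citep{sun2021,sarcheshmehpour2023}.
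We borrow both ideas.
Our contribution is to apply them to the weighted average of the actual solution, so that the linear model needs no second penalized problem and no uniqueness argument.
The safety step is the limited translation argument already in \citet{duan2023} and \citet{kim2026}.
The noise bound uses Gaussian linearization, as in \citet{hsu2012}.

\subsection{Notation}

Let $[m]=\{1,\dots,m\}$.
For the positive semidefinite matrices $\Sigma_j$ and $\Sigma_S$ defined below, write
\[
\ip{u}{v}_j=u^\top\Sigma_jv,\qquad
\|u\|_j=(u^\top\Sigma_ju)^{1/2},\qquad
\|u\|_S=(u^\top\Sigma_Su)^{1/2}.
\]
The Cauchy--Schwarz and triangle inequalities hold for these forms even when the matrices are singular.
The Euclidean norm is $\|\cdot\|$, with no subscript.

\section{Problem Setup}\label{sec:setup}

Task $j\in[m]$ has design $X_j\in\RR^{n\times d}$ and response
\[
Y_j=X_j\theta_j^\star+e_j .
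\]
We condition on the designs throughout.
The noise coordinates $e_{ji}$ are independent and $1$-sub-Gaussian, that is, $\EE\exp(te_{ji})\le\exp(t^2/2)$ for all $t\in\RR$.
Put $\Sigma_j=X_j^\top X_j/n$.
As in \citet{kim2026}, we assume $\Sigma_j\preceq I_d$ and use the next two conditions.

\begin{definition}[Task Relatedness]\label{def:related}
The tasks are $(\varepsilon,\delta)$-related if, for some $S\subseteq[m]$ with $|S^c|\le\varepsilon m$ and some $\theta^\star\in\RR^d$, we have $\|\theta_j^\star-\theta^\star\|\le\delta$ for all $j\in S$.
\end{definition}

\begin{assumption}[Balancedness]\label{ass:balanced}
The set $S$ is nonempty and, with $\Sigma_S=|S|^{-1}\sum_{k\in S}\Sigma_k$, there is $B\ge1$ such that $\Sigma_j\preceq B\Sigma_S$ for all $j\in[m]$.
\end{assumption}

Requiring $B\ge1$ loses nothing.
Averaging the inequality over $S$ forces it unless $\Sigma_S=0$, and in that case all inlier prediction errors vanish.

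\paragraph{Performance Measure.}
The in-sample MSE of $\theta$ on task $j$ is $\Ein_j(\theta)=\|\theta-\theta_j^\star\|_j^2$.

\section{Methodology}

Let $f_j(\theta)=\|Y_j-X_j\theta\|^2/(2n)$.
The estimator of \citet{kim2026} is any minimizer $(\hat\theta_1,\dots,\hat\theta_m,\hat\beta)$ over $(\RR^d)^{m+1}$ of
\begin{equation}\label{eq:loss}
\cL(\theta_1,\dots,\theta_m,\beta)=\sum_{j=1}^m\bigl(f_j(\theta_j)+\lambda\|\theta_j-\beta\|_j\bigr).
\end{equation}
A minimizer exists because $\cL$ is a continuous coercive function of $(X_j\theta_j,X_j\beta)_{j\in[m]}$, which ranges over a linear subspace.

\paragraph{Parameter Selection.}
For a failure probability $\kappa\in(0,1)$ and any $q\ge4$, take
\[
\zeta=\log(16m/\kappa),\qquad \lambda=q\sqrt{d\zeta/n}.
\]

\section{Results for Linear Model}

\begin{theorem}[In-sample MSE]\label{thm:linear}
Let the tasks be $(\varepsilon,\delta)$-related.
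With probability at least $1-\kappa$, every minimizer of \eqref{eq:loss} satisfies both of the following.
\begin{enumerate}
\item[(a)] \textbf{Safety.} For all $j\in[m]$, with no condition on $B$, $\varepsilon$ or $\delta$,
\[
\Ein_j(\hat\theta_j)\le\frac94\,q^2\,\frac{d\zeta}{n}.
\]
\item[(b)] \textbf{Adaptivity and Robustness.} Under Assumption~\ref{ass:balanced}, for all $j\in S$,
\[
\Ein_j(\hat\theta_j)\le144\left(\frac{Bd\zeta}{mn}
+\min\Bigl(B\delta^2,\;q^2\frac{d\zeta}{n}\Bigr)
+q^2B^2\varepsilon^2\frac{d\zeta}{n}\right).
\]
\end{enumerate}
\end{theorem}

\paragraph{Discussion.}
Since $\zeta\ge1$, this contains the theorem ``In-sample MSE'' of \citet[Section~5.1]{kim2026}, with the same dependence on every parameter.
The hypothesis $B\lesssim\min(1/\varepsilon,m)$ made there is not needed, although for constant $q$ part (b) improves on (a) only in that range.
Averaging (b) over $S$ and (a) over $S^c$ gives the task-overall bound that Kim compares with the minimax lower bound of \citet{duan2023}.

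\paragraph{Comparison of Proofs.}
The original proof has seven intermediate statements: an invariant region for the infimal convolution, a personalization bound, an error bound for the pooled estimator, the equality of two oracle centers, a local curvature claim, a Lipschitz bound for the outlier objective, and a perturbation bound for the center.
It also uses two convexity lemmas of \citet{duan2023}, a quoted tail bound, taskwise and pooled whitening, and reductions for singular designs.

The proof here has three lemmas of a few lines each, followed by one Cauchy--Schwarz estimate.
The noise bound and the safety step have counterparts in the original.
The rest of the chain is replaced by the two displays \eqref{eq:variance} and \eqref{eq:three}.
No matrix is inverted, so singular designs need no separate treatment.

\section{Results for Generalized Linear Model}

Let $x_{ji}^\top$ be the rows of $X_j$, and suppose now that $y_{ji}=\psi'(x_{ji}^\top\theta_j^\star)+e_{ji}$, with designs and noise as in Section~\ref{sec:setup}.
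Following \citet[Section~6]{kim2026}, minimize \eqref{eq:loss} over $\Cb^{m+1}$, where $\Cb$ is a closed Euclidean ball and
\[
f_j(\theta)=\frac1n\sum_{i=1}^n\bigl(\psi(x_{ji}^\top\theta)-y_{ji}x_{ji}^\top\theta\bigr).
\]

\begin{assumption}\label{ass:glm}
The ball $\Cb$ contains $\theta^\star$ and every $\theta_j^\star$.
The function $\psi$ is convex and twice continuously differentiable on an open interval containing all $x_{ji}^\top\theta$ with $\theta\in\Cb$, and $0<\alpha_\ell\le\psi''\le\alpha_u$ at these points.
\end{assumption}

By loosening the bounds we may take $\alpha_\ell\le1\le\alpha_u$.
Put $\tau=\alpha_u/\alpha_\ell$.

\begin{theorem}[In-sample MSE: GLM]\label{thm:glm}
Under Assumption~\ref{ass:glm}, Theorem~\ref{thm:linear} holds for the GLM estimator with both right-hand sides multiplied by $\tau^4$.
\end{theorem}

\paragraph{Discussion.}
The GLM theorem of \citet{kim2026} treats $\alpha_\ell$ and $\alpha_u$ as constants, and has $B^2\delta^2$ where Theorem~\ref{thm:glm} has $B\delta^2$.
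The linear and GLM bounds therefore now agree.

\section{Conclusion}

The guarantees for matrix-weighted multi-task regression rest on two facts: the weighted average of the inlier estimates is accurate, and in the favorable regime their variance about it is zero.
Both follow from first-order optimality.
We have not revisited the further results of \citet{kim2026} on population risk and unequal sample sizes, or the question of whether the dependence on $B$ is optimal.

\begin{thebibliography}{9}

\bibitem[Duan and Wang(2023)]{duan2023}
Y.~Duan and K.~Wang.
Adaptive and robust multi-task learning.
\emph{Annals of Statistics}, 51(5), 2023. arXiv:2202.05250.

\bibitem[Hsu et~al.(2012)]{hsu2012}
D.~Hsu, S.~M. Kakade and T.~Zhang.
A tail inequality for quadratic forms of subgaussian random vectors.
\emph{Electronic Communications in Probability}, 17(52):1--6, 2012.

\bibitem[Kim(2026)]{kim2026}
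S.-J. Kim.
Multi-task linear regression without eigenvalue lower bounds: Adaptivity, robustness and safety.
arXiv:2605.17126, 2026.

\bibitem[Li and Li(2026)]{li2026}
X.~Li and Z.~Li.
Multitask regression with pairwise fusion.
arXiv:2609.27280, 2026.

\bibitem[Liu and Weng(2026)]{liu2026}
D.~Liu and H.~Weng.
Robust multi-task learning for principal component analysis.
arXiv:2609.20733, 2026.

\bibitem[SarcheshmehPour et~al.(2023)]{sarcheshmehpour2023}
Y.~SarcheshmehPour, Y.~Tian, L.~Zhang and A.~Jung.
Clustered federated learning via generalized total variation minimization.
\emph{IEEE Transactions on Signal Processing}, 71, 2023. arXiv:2105.12769.

\bibitem[Sun et~al.(2021)]{sun2021}
D.~Sun, K.-C. Toh and Y.~Yuan.
Convex clustering: Model, theoretical guarantee and efficient algorithm.
\emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[Tian et~al.(2026)]{tian2026}
Y.~Tian, M.~Li and M.~Avella Medina.
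Contaminated multi-task learning with heterogeneity: Fundamental limits and optimal algorithms.
arXiv:2607.02681, 2026.

\bibitem[Wainwright(2009)]{wainwright2009}
M.~J. Wainwright.
Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso).
\emph{IEEE Transactions on Information Theory}, 55(5):2183--2202, 2009.

\end{thebibliography}

\appendix
\bigskip
\begin{center}{\Large\textbf{Supplementary Materials}}\end{center}

\section{Loss Geometry}\label{app:geometry}

This section is deterministic and concerns the linear model.
Let $\tilde\theta_j$ be any least squares solution for task $j$, so that $f_j(\theta)=f_j(\tilde\theta_j)+\frac12\|\tilde\theta_j-\theta\|_j^2$.
Fix any minimizer of \eqref{eq:loss}, and set
\[
r_j=\tilde\theta_j-\hat\theta_j,\qquad v_j=\hat\theta_j-\hat\beta .
\]

\begin{lemma}[Optimality Conditions]\label{lem:opt}
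For all $j\in[m]$ and $h\in\RR^d$,
\[
\text{\rm(i)}\ \ \|r_j\|_j\le\lambda,\qquad
\text{\rm(ii)}\ \ \ip{r_j}{v_j}_j=\lambda\|v_j\|_j,\qquad
\text{\rm(iii)}\ \ \sum_{k=1}^m\ip{r_k}{h}_k=0 .
\]
\end{lemma}

\begin{proof}
None of the following moves can decrease $\cL$.
\begin{enumerate}
\item[(i)] Adding $tr_j$ to $\hat\theta_j$, for $t>0$, changes $\cL$ by at most $t\bigl(\lambda\|r_j\|_j-\|r_j\|_j^2\bigr)+O(t^2)$.
\item[(ii)] Adding $tv_j$ to $\hat\theta_j$, for $|t|<1$, changes $\cL$ by $t\bigl(\lambda\|v_j\|_j-\ip{r_j}{v_j}_j\bigr)+O(t^2)$.
\item[(iii)] Adding $th$ to $\hat\beta$ and to every $\hat\theta_k$, for $t\in\RR$, changes $\cL$ by $-t\sum_k\ip{r_k}{h}_k+O(t^2)$.
\end{enumerate}
Let $t\to0$ in each case.
\end{proof}

Define the \emph{inlier average} $\bar\theta$ as any solution of the least squares problem $\min_\theta\sum_{k\in S}\|\hat\theta_k-\theta\|_k^2$.
Its normal equations are
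\begin{equation}\label{eq:mean}
\sum_{k\in S}\ip{\hat\theta_k-\bar\theta}{h}_k=0\qquad\text{for all }h\in\RR^d .
\end{equation}

\begin{lemma}[Zero Variance]\label{lem:zero}
If $\|\tilde\theta_j-\bar\theta\|_j\le\lambda$ for all $j\in S$, then $\|\hat\theta_j-\bar\theta\|_j=0$ for all $j\in S$.
\end{lemma}

\begin{proof}
Use \eqref{eq:mean} with $h=\hat\beta-\bar\theta$, then Lemma~\ref{lem:opt}(ii), then Cauchy--Schwarz:
\begin{equation}\label{eq:variance}
\sum_{j\in S}\|\hat\theta_j-\bar\theta\|_j^2
=\sum_{j\in S}\ip{\hat\theta_j-\bar\theta}{v_j}_j
=\sum_{j\in S}\Bigl(\ip{\tilde\theta_j-\bar\theta}{v_j}_j-\lambda\|v_j\|_j\Bigr)\le0 .
\end{equation}
Hence every term on the left vanishes.
\end{proof}

\section{Proofs for the Linear Model}\label{app:linear}

\subsection{The Noise Event}

Put $\eta=2\sqrt{d\zeta/n}$.
Since $q\ge4$, we have $\eta\le\lambda/2$.

\begin{lemma}[Noise Bound]\label{lem:noise}
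With probability at least $1-\kappa$, for each of the sets $I=\{1\},\dots,\{m\},S$ and all $h\in\RR^d$,
\begin{equation}\label{eq:noise}
\Bigl|\frac1n\sum_{k\in I}e_k^\top X_kh\Bigr|\le\eta\Bigl(\sum_{k\in I}\|h\|_k^2\Bigr)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Stack the designs and noise vectors of the tasks in $I$ into $X$ and $e$.
Let $P$ be the orthogonal projection onto the column space of $X$, which has dimension at most $d$.
For an independent standard Gaussian vector $z$,
\[
\EE\exp\bigl(\|Pe\|^2/4\bigr)=\EE\exp\bigl(e^\top Pz/\sqrt2\bigr)\le\EE\exp\bigl(\|Pz\|^2/4\bigr)\le2^{d/2}.
\]
By Markov's inequality, $\|Pe\|^2\le4d\zeta$ except with probability $2^{d/2}\exp(-d\zeta)\le\kappa/(m+1)$.
Now use $|e^\top Xh|\le\|Pe\|\,\|Xh\|$ and $\|Xh\|^2=n\sum_{k\in I}\|h\|_k^2$, and take a union bound over $I$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

Work on the event of Lemma~\ref{lem:noise}.
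The normal equations for $\tilde\theta_k$ give $\frac1ne_k^\top X_kh=\ip{\tilde\theta_k-\theta_k^\star}{h}_k$.

\paragraph{Step 1: Safety.}
Taking $I=\{j\}$ and $h=\tilde\theta_j-\theta_j^\star$ in \eqref{eq:noise} gives $\|\tilde\theta_j-\theta_j^\star\|_j\le\lambda/2$.
By Lemma~\ref{lem:opt}(i), $\|\hat\theta_j-\theta_j^\star\|_j\le3\lambda/2$, which is (a).

For (b) we show that, for all $j\in S$,
\begin{equation}\label{eq:goal}
\|\hat\theta_j-\theta_j^\star\|_j\le3\min(R,\lambda/2),
\qquad\text{where}\quad
R=2\sqrt B\,\delta+\sqrt{2B/m}\;\eta+2B\varepsilon\lambda .
\end{equation}
If $R>\lambda/2$, this is (a).
So assume $R\le\lambda/2$.
Then $\varepsilon\le1/4$, and in particular $s:=|S|\ge m/2$.

\paragraph{Step 2: The Inlier Average Is Accurate.}
Let $h=\bar\theta-\theta^\star$, and write $\hat\theta_k-\theta^\star=(\theta_k^\star-\theta^\star)+(\tilde\theta_k-\theta_k^\star)-r_k$.
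By \eqref{eq:mean} and Lemma~\ref{lem:opt}(iii),
\begin{equation}\label{eq:three}
\begin{aligned}
s\|h\|_S^2=\sum_{k\in S}\ip{\hat\theta_k-\theta^\star}{h}_k
&=\sum_{k\in S}\ip{\theta_k^\star-\theta^\star}{h}_k
+\sum_{k\in S}\ip{\tilde\theta_k-\theta_k^\star}{h}_k
+\sum_{k\notin S}\ip{r_k}{h}_k\\
&\le\bigl(s\delta+\sqrt s\,\eta+\varepsilon m\sqrt B\,\lambda\bigr)\|h\|_S .
\end{aligned}
\end{equation}
The first sum is bounded by Cauchy--Schwarz, since $\Sigma_k\preceq I_d$ gives $\|\theta_k^\star-\theta^\star\|_k\le\delta$.
The second is bounded by \eqref{eq:noise} with $I=S$.
The third is bounded by Lemma~\ref{lem:opt}(i) and $\|h\|_k\le\sqrt B\|h\|_S$.
Thus $\|h\|_S\le\delta+\sqrt{2/m}\,\eta+2\sqrt B\varepsilon\lambda$, and for all $j\in S$,
\[
\|\bar\theta-\theta_j^\star\|_j\le\sqrt B\,\|h\|_S+\delta\le R .
\]

\paragraph{Step 3: The Inliers Equal Their Average.}
By Steps 1 and 2, $\|\tilde\theta_j-\bar\theta\|_j\le\lambda/2+R\le\lambda$ for all $j\in S$.
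Lemma~\ref{lem:zero} then gives $\|\hat\theta_j-\theta_j^\star\|_j=\|\bar\theta-\theta_j^\star\|_j\le R$.
This proves \eqref{eq:goal}.

\paragraph{Conclusion.}
By the definitions of $R$ and $\eta$,
\[
3\min(R,\lambda/2)\le6\Bigl(\sqrt2\,\sqrt{\tfrac{Bd\zeta}{mn}}+\min(\sqrt B\,\delta,\lambda)+B\varepsilon\lambda\Bigr).
\]
Squaring and using $(\sqrt2a+b+c)^2\le4(a^2+b^2+c^2)$ gives (b). \qed

\section{Proofs for the GLM}\label{app:glm}

This section proves Theorem~\ref{thm:glm}.
It is not used for Theorem~\ref{thm:linear}.

\subsection{Setup and Optimality Conditions}

Work on the event of Lemma~\ref{lem:noise}, which controls $\nabla f_j(\theta_j^\star)=-X_j^\top e_j/n$.
For $\theta,\theta'\in\Cb$ and $h\in\RR^d$, the mean value theorem and Cauchy--Schwarz give
\begin{align}
\bigl(\nabla f_j(\theta)-\nabla f_j(\theta')\bigr)^\top(\theta-\theta')&\ge\alpha_\ell\|\theta-\theta'\|_j^2,\label{eq:lower}\\
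\bigl|\bigl(\nabla f_j(\theta)-\nabla f_j(\theta')\bigr)^\top h\bigr|&\le\alpha_u\|\theta-\theta'\|_j\|h\|_j.\label{eq:upper}
\end{align}
Fix a minimizer and put $v_j=\hat\theta_j-\hat\beta$.
The objective is finite and convex on a neighborhood of $\Cb^{m+1}$.
First-order optimality therefore provides subgradients $g_j$ of $\lambda\|\cdot\|_j$ at $v_j$ such that, for all $j\in[m]$ and $\theta\in\Cb$,
\begin{align}
\bigl(\nabla f_j(\hat\theta_j)+g_j\bigr)^\top(\hat\theta_j-\theta)&\le0,\label{eq:task}\\
\textstyle\sum_{k=1}^mg_k^\top(\hat\beta-\theta)&\ge0.\label{eq:center}
\end{align}
As subgradients of a seminorm, they satisfy $g_j^\top v_j=\lambda\|v_j\|_j$ and $|g_j^\top h|\le\lambda\|h\|_j$ for all $h$.

Let $F=\sum_{k\in S}f_k$ and $g=\sum_{k\notin S}g_k$.
Let $\bar\theta$ minimize $F(\theta)-g^\top\theta$ over the compact set $\Cb$, so that
\begin{equation}\label{eq:glmmean}
\bigl(\nabla F(\bar\theta)-g\bigr)^\top(\theta-\bar\theta)\ge0\qquad\text{for all }\theta\in\Cb .
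\end{equation}
For the unconstrained squared loss, this definition gives the inlier average \eqref{eq:mean}.

\subsection{Proof of Theorem~\ref{thm:glm}}

\paragraph{Step 1: Safety.}
With $h=\hat\theta_j-\theta_j^\star$, inequalities \eqref{eq:lower}, \eqref{eq:task} and \eqref{eq:noise} give
\[
\alpha_\ell\|h\|_j^2\le-\bigl(g_j+\nabla f_j(\theta_j^\star)\bigr)^\top h\le\tfrac32\lambda\|h\|_j .
\]
So $\|\hat\theta_j-\theta_j^\star\|_j\le3\lambda/(2\alpha_\ell)\le3\tau^2\lambda/2$, which proves (a).

For (b) it suffices to show $\|\hat\theta_j-\theta_j^\star\|_j\le3\tau^2R$ for $j\in S$, since then \eqref{eq:goal} holds with an extra factor $\tau^2$.
If $\alpha_u\tau R>\lambda/2$, this follows from $3\lambda/(2\alpha_\ell)<3\tau^2R$.
So assume $\alpha_u\tau R\le\lambda/2$.
As before, $s=|S|\ge m/2$.

\paragraph{Step 2: Accuracy of $\bar\theta$.}
Let $h=\bar\theta-\theta^\star$.
Use \eqref{eq:lower} and \eqref{eq:glmmean}, and then compare each $\nabla f_k(\theta^\star)$ with $\nabla f_k(\theta_k^\star)$ by \eqref{eq:upper}.
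The three bounds used in \eqref{eq:three} give
\[
\alpha_\ell s\|h\|_S^2\le\bigl(g-\nabla F(\theta^\star)\bigr)^\top h
\le\bigl(\alpha_us\delta+\sqrt s\,\eta+\varepsilon m\sqrt B\,\lambda\bigr)\|h\|_S .
\]
Hence $\|\bar\theta-\theta_j^\star\|_j\le\sqrt B\|h\|_S+\delta\le\tau R$ for all $j\in S$.

\paragraph{Step 3: The Inliers Equal $\bar\theta$.}
By \eqref{eq:upper}, \eqref{eq:noise} and Step 2, for $j\in S$,
\[
|\nabla f_j(\bar\theta)^\top v_j|\le(\alpha_u\tau R+\eta)\|v_j\|_j\le\lambda\|v_j\|_j=g_j^\top v_j .
\]
Adding \eqref{eq:center} at $\theta=\bar\theta$ to \eqref{eq:glmmean} at $\theta=\hat\beta$ gives
$\sum_{j\in S}(g_j+\nabla f_j(\bar\theta))^\top(\hat\beta-\bar\theta)\ge0$.
Combining these two facts with \eqref{eq:lower} and \eqref{eq:task},
\[
\alpha_\ell\sum_{j\in S}\|\hat\theta_j-\bar\theta\|_j^2
\le-\sum_{j\in S}\bigl(g_j+\nabla f_j(\bar\theta)\bigr)^\top(\hat\theta_j-\bar\theta)
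\le-\sum_{j\in S}\bigl(g_j+\nabla f_j(\bar\theta)\bigr)^\top v_j\le0 .
\]
Therefore $\|\hat\theta_j-\theta_j^\star\|_j=\|\bar\theta-\theta_j^\star\|_j\le\tau R\le3\tau^2R$ for all $j\in S$. \qed

\end{document}
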